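\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{exl}{Example}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}

\title{Structurally stable chattering in optimal control problems with endpoint constraints and convex control constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\begin{small}
{\bf Abstract}\quad
We prove that the chattering of optimal controls cannot always be removed by perturbing the problem. Consider control-affine systems on a manifold of dimension $n\geq3$ whose compact convex control set is two-dimensional, or is a polytope of dimension at least two. We find a nonempty set of time-optimal problems, open with respect to the vector fields (in $C^2$) and to both endpoints, in which optimal controls exist and none has bounded variation. Such open sets accumulate at every endpoint-constrained problem that has a unique solution, a unique and normal multiplier, and a nondegenerate singular arc for two commuting inputs, under a compactness assumption. The proof combines the second order necessary condition for convex variations with a differential inequality for the switching functions. For a single input and $n\geq4$, we find an open set of systems, each of which has a time-optimal trajectory with infinitely many switchings; here the endpoints depend on the system. This answers, for $n\geq 4$, a question of Agrachev.
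\\[3mm]
{\bf Keywords}\quad Optimal control, Second order necessary condition, Convex constraints, Chattering, Structural stability
\\[3mm]
{\bf MSC (2020)}\quad 49K15, 49K40, 49N60, 93C15
\end{small}
\end{quote}

\section{Introduction}

This paper concerns control-affine systems on a manifold, whose control ranges over a compact convex set and whose endpoints obey finitely many inequalities and equalities. We ask whether a small change of the data can always make the optimal controls piecewise continuous, and we show that it cannot.

We first fix the setting. Let $M$ be an $n$-dimensional Riemannian manifold, with Levi-Civita connection $\nabla$, curvature tensor $R$ and cotangent bundle $T^*M$. Let $f_0,\dots,f_m$ be smooth vector fields on $M$, let $U\subset\R^m$, and put
$$f(y,u)=f_0(y)+\sum_{i=1}^mu_if_i(y).$$
Let $D\subset M\times M\times(0,\infty)$ be compact, and let $\phi_0,\dots,\phi_j$ and $\psi=(\psi_1,\dots,\psi_k)^\top$ be smooth on a fixed neighbourhood of $D$. The problem is the following.
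\begin{description}
\item[$(OCP)$] Minimize $\phi_0(y(0),y(T),T)$ over the triples $(T,y(\cdot),u(\cdot))$, with $u(\cdot)$ measurable, such that $(y(0),y(T),T)\in D$,
\begin{equation}\label{sys}
\dot y(t)=f(y(t),u(t)),\quad u(t)\in U,\quad\text{a.e. }t\in[0,T],
\end{equation}
and
\begin{equation}\label{con}
\phi_i(y(0),y(T),T)\leq0\quad(i=1,\dots,j),\qquad\psi(y(0),y(T),T)=0.
\end{equation}
\end{description}
A fixed horizon can be imposed as one of the equalities. We also consider the time-optimal problem between two points $y_0,y_1\in M$.
\begin{description}
\item[$(TOP)$] Minimize $T$ subject to (\ref{sys}), $y(0)=y_0$ and $y(T)=y_1$.
\end{description}

For problems of the type $(OCP)$, Deng \cite{D} proved a second order necessary condition by convex variations, extending that of Gilbert and Bernstein \cite{GB}. It requires no continuity of the optimal control, and it is designed for controls that stay on the boundary of $U$. Much of the theory of sufficient conditions, by contrast, assumes that the control has finitely many arcs; see \cite{AM} for a recent result. It is therefore natural to ask whether controls with finitely many arcs are typical.

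Individual problems can behave badly. In Fuller's example \cite{F} the switching times accumulate, and Sussmann \cite{S} showed that every measurable scalar control is time-optimal for some smooth system. For generic systems, time-optimal controls are smooth outside a countable set when $U$ is an interval \cite{BS} or a ball of even dimension \cite{BCS}. In dimension three, the number of switchings is locally finite away from certain degenerate points, both for an interval \cite{ASi} and for a disc \cite{AB}.

In the opposite direction, Kupka \cite{K} and Zelikin and Borisov \cite{ZB} found chattering \emph{extremals} that survive perturbations of the system. Zelikin, Lokutsievskii and Hildebrand \cite{ZLH} did the same for a triangular control set in high dimension. Spiralling controls with values in a disc are known in models built around a singular arc \cite{CM,ZB}. Whether \emph{optimal} chattering can survive all small perturbations was left open. Agrachev \cite[Problem I]{Ag} asks whether the time-optimal trajectories of a generic single-input system are piecewise smooth. He notes that the answer is yes for $n=2$, that a negative answer is expected but unproved in higher dimensions, and that the optimality of the extremals of \cite{K,ZB} is unknown.

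We prove two results. To our knowledge, they give the first examples of optimal chattering that is stable under all small perturbations.

\begin{description}
\item[i)] Let $n\geq3$, and let the compact convex set $U$ be two-dimensional or a polytope of dimension at least two. Then every optimal control of $(TOP)$ chatters on a nonempty open set of data (Corollary \ref{top}). The endpoints are part of the data, so choosing them generically does not help. This follows from a general theorem on perturbations of singular arcs in $(OCP)$ (Theorem \ref{main}).
\item[ii)] Let $n\geq4$ and $U=[-1,1]$. Then every system in a nonempty open set has a time-optimal trajectory with infinitely many switchings (Theorem \ref{single}). Thus the answer to Agrachev's question is negative for all $n\geq4$.
\end{description}

The mechanism behind i) differs from Fuller's. We start from an optimal singular arc whose control lies in the interior of a planar set $U$. We perturb the system so that the Goh function $p([f_1,f_2])$, where $p$ is the costate, is small and changes sign. The second order necessary condition pushes the optimal control to the boundary of $U$. The first order condition keeps the averages of the control well inside $U$ on all short intervals that end at the zero of the Goh function. The control must therefore oscillate at every scale. Both arguments survive perturbation, and so does a change of sign.

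In ii) we use the degeneracy of Lie brackets that underlies \cite{K,ZB}, and we reprove the existence of chattering extremals in the form that we need. The new point is their optimality. It comes from giving one bracket of length five a small positive value, which makes the second variation definite.

Section 2 contains the statements. Section 3 treats variations of the control and of the data, and Section 4 proves the main results.

\section{Statement of the main results}

\subsection{Notations and assumptions}

The \emph{data} of $(OCP)$ are $\mathbf d=(f_0,\dots,f_m,\phi_0,\dots,\phi_j,\psi)$; the sets $U$ and $D$ are fixed. The data of $(TOP)$ are $(f_0,\dots,f_m,y_0,y_1)$. The $C^r$ topology means uniform convergence on compact sets of the derivatives of order at most $r$. A set that is open in this topology is also open in the Whitney $C^\infty$ topology.

We write $[X,Y]=\nabla_XY-\nabla_YX$. For a word $W$ in the letters $0,\dots,m$, define $f_W$ recursively by $f_{iW}=[f_i,f_W]$, and put
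$$h_W(\lambda)=p(f_W(y)),\qquad\lambda=(y,p)\in T^*M.$$
An \emph{extremal} is a lift $\lambda(\cdot)=(y(\cdot),p(\cdot))$ of a solution of (\ref{sys}) such that, almost everywhere,
\begin{equation}\label{ext}
\nabla_{\dot y}p=-p\big(\nabla f(\cdot,u)\big),\qquad\sum_{i=1}^mu_ih_i(\lambda)=\max_{w\in U}\sum_{i=1}^mw_ih_i(\lambda).
\end{equation}
Along an extremal,
\begin{equation}\label{der}
\frac d{dt}h_W=h_{0W}+\sum_{i=1}^mu_ih_{iW}.
\end{equation}

For $\ell=(\ell_0,\dots,\ell_j,\ell_\psi)\in\R^{1+j+k}$, let $\mathcal L=\sum_{i=0}^j\ell_i\phi_i+\ell_\psi^\top\psi$. We use the sign convention of \cite{D}. A vector $\ell\neq0$ is a \emph{multiplier} of an admissible triple if $\ell_0,\dots,\ell_j\leq0$, if $\ell_i\phi_i=0$ for $i\geq1$, and if the triple has an extremal lift with
\begin{equation}\label{tra}
p(0)=-d_1\mathcal L,\qquad p(T)=d_2\mathcal L,\qquad\int_0^Tp(\dot y)\,dt=-T\,\partial_T\mathcal L.
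\end{equation}
Here the endpoint functions are evaluated at $(y(0),y(T),T)$. The lift is determined by $\ell$, and $p$ is linear in $\ell$. A multiplier is \emph{normal} if $\ell_0\neq0$, and \emph{normalized} if $\ell_0=-1$.

When $m\geq2$, we identify $\R^2$ with $\R^2\times\{0\}\subset\R^m$ and put $F=U\cap\R^2$. The interior and the boundary of $F$ are taken in $\R^2$.

The assumptions on the reference data $\bar{\mathbf d}$ are as follows.
\begin{description}
\item[$(C1)$] $U$ is compact and convex.
\item[$(C2)$] There is a compact subset of $M$ such that, for all $(x,x',T)\in D$, every solution of (\ref{sys}) starting at $x$ exists on $[0,T]$ and stays in this subset.
\item[$(C3)$] $(OCP)$ has exactly one optimal triple $(\bar T,\bar y,\bar u)$, and $(\bar y(0),\bar y(\bar T),\bar T)$ is an interior point of $D$. Its multiplier is unique up to a positive factor, and normal. We denote the normalized multiplier by $\bar\ell$ and its extremal by $\bar\lambda=(\bar y,\bar p)$.
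\item[$(C4)$] We have $m\geq2$, and there is $\tau\in(0,\bar T)$ at which $\bar u$ is continuous, with $\bar u(\tau)=0$, such that:
\begin{description}
\item[(a)] $0$ is an interior point of $F$, and $(h_1,\dots,h_m)(\bar\lambda(\tau))$ has an open neighbourhood $\Omega\subset\R^m$ each element of which, as a linear form, attains its maximum over $U$ only on $F$;
\item[(b)] $[f_1,f_2]=0$ near $\bar y(\tau)$, and $f_0,f_1,f_2$ are linearly independent at $\bar y(\tau)$;
\item[(c)] the matrix $Q$ with entries $Q_{il}=h_{l0i}(\bar\lambda(\tau))$, $i,l=1,2$, is positive definite.
\end{description}
\end{description}

Condition $(C2)$ holds if $M$ is complete and the fields are bounded. The position of $F$ and the value $\bar u(\tau)=0$ are normalizations, obtained by an affine change of the control. For $m=2$ we have $F=U$, and (a) only says that $\bar u(\tau)$ is an interior point of $U$. The matrix $Q$ is symmetric by (b) and the Jacobi identity, and (c) is the strengthened generalized Legendre condition.

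\subsection{Main results}

\begin{definition}\label{cha}
A time $t_*$ is a chattering time of a control $u(\cdot)$ if there is $c>0$ such that, for all small $r>0$, the essential range of $u$ has diameter at least $c$ on each of the intervals $[t_*-2r,t_*-r]$ and $[t_*+r,t_*+2r]$.
\end{definition}

No function equal to $u$ almost everywhere has a one-sided limit at a chattering time. Its variation on $\{|t-t_*|\geq\delta\}$ grows at least like $\log(1/\delta)$ as $\delta\to0$.

\begin{thm}\label{main}
Assume that $\bar{\mathbf d}$ satisfies $(C1)$--$(C4)$, and let $N\geq1$. There are a smooth compactly supported vector field $\chi$, a compact interval $I$ centred at $\tau$, and $\epsilon_0>0$ with the following property. For $0<|\epsilon|<\epsilon_0$, let $\mathbf d^\epsilon$ be obtained from $\bar{\mathbf d}$ by replacing $f_2$ with $f_2+\epsilon\chi$. Then, for all data in some $C^2$ neighbourhood of $\mathbf d^\epsilon$, problem $(OCP)$ has an optimal triple, and every optimal triple $(T,y,u)$ satisfies $I\subset(0,T)$ and:
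\begin{description}
\item[(i)] $u(t)\in\partial F$ for almost every $t\in I$;
\item[(ii)] $u$ has at least $N$ chattering times in $I$. Given any multiplier, $N$ of them can be chosen so that its extremal satisfies
\begin{equation}\label{five}
h_1=h_2=h_{01}=h_{02}=h_{12}=0
\end{equation}
at each of them.
\end{description}
\end{thm}

\begin{rem}
Generic systems with two or more inputs have no nontrivial singular trajectories satisfying Goh's condition \cite{CJT}. Theorem \ref{main} describes what can take the place of such an arc. Although (\ref{five}) consists of five equations, the optimal extremals meet this set for an open set of data. For $n=3$ and a disc, the bound on the number of switchings in \cite{AB} assumes $h_{01}^2+h_{02}^2\neq h_{12}^2$ at the points where $h_1=h_2=0$. This excludes (\ref{five}).
\end{rem}

The assumptions can be met in the time-optimal problem, in every dimension $n\geq3$.

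\begin{cor}\label{top}
Let $n\geq3$, and let $U\subset\R^m$ be a two-dimensional compact convex set or a convex polytope of dimension at least two. There is a nonempty $C^2$-open set of data $(f_0,\dots,f_m,y_0,y_1)$ for which $(TOP)$ has an optimal control, and every optimal control has a chattering time.
\end{cor}

In particular, for these $n$ and $U$, the problems that have a piecewise continuous optimal control, or one of bounded variation, are not dense.

\begin{exl}\label{ex}
Let $U\subset\R^2$ be the closed unit disc or the square $[-1,1]^2$. Consider the problem of steering
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=1-x_1^2-x_2^2+\epsilon x_1x_3u_2$$
from $(0,0,-1)$ to $(0,0,1)$ in minimum time. For $\epsilon=0$ the optimal control is $u=0$. For every sufficiently small $\epsilon\neq0$, every optimal control has a chattering time, and the same is true for all $C^2$-close systems and all nearby endpoints.
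\end{exl}

This example is justified at the end of Section \ref{s42}. We now turn to a single input.

\begin{thm}\label{single}
Let $n\geq4$, $m=1$ and $U=[-1,1]$. There is a nonempty $C^\infty$-open set of pairs $(f_0,f_1)$ on $M$ with the following property. For each pair there are $y_0,y_1\in M$ for which $(TOP)$ has exactly one optimal control $\bar u$. Every interval $(0,\delta)$ contains an open interval on which $\bar u=1$ and an open interval on which $\bar u=-1$.
\end{thm}

\begin{rem}
Theorem \ref{single} makes no claim of openness with respect to the endpoints, and it leaves the case $n=3$ of Agrachev's question open. Corollary \ref{top} does not cover balls of dimension three or more.
\end{rem}

\section{Variations of trajectories}

Throughout this section $(C1)$ holds. As in \cite{D}, we regard $(OCP)$ as an optimization problem over a convex set. Near a given triple, use a chart for $y(0)$ and describe triples by
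$$e=(y(0),T,u(T\,\cdot))\in\R^n\times\R\times L^\infty(0,1;\R^m).$$
The point $e$ ranges over a convex set $\mathcal E$, the product of a small ball and the set of $U$-valued controls. The cost and the constraint functions define a smooth map $\Phi=(\hat\phi_0,\dots,\hat\phi_j,\hat\psi)$ of $e$.

We use the following case of \cite[Theorem 4.2]{D}, which goes back to \cite[Theorem 4.1]{GB}. It corresponds to the element $0$ of the second-order adjacent set.

\begin{lem}\label{abs}
Let $\mathcal E$ be a convex subset of a Banach space, and let $\Phi$ be $C^2$ near $\bar e\in\mathcal E$. Suppose that $\bar e$ is a local minimizer of $\hat\phi_0$ on $\mathcal E$ subject to $\hat\phi_i\leq0$ $(i\geq1)$ and $\hat\psi=0$. Let $v$ satisfy $D\Phi(\bar e)v=0$ and $\bar e+\epsilon v\in\mathcal E$ for small $\epsilon>0$. Then there is $\ell\neq0$, with $\ell_0,\dots,\ell_j\leq0$ and $\ell_i\hat\phi_i(\bar e)=0$ for $i\geq1$, such that
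\begin{equation}\label{fo}
\ell^\top D\Phi(\bar e)(e-\bar e)\leq0\quad\text{for all }e\in\mathcal E,
\end{equation}
and $\ell^\top D^2\Phi(\bar e)(v,v)\leq0$.
\end{lem}

Solve the adjoint equation with $p(T)=d_2\mathcal L$ and integrate by parts. This shows that (\ref{fo}) is equivalent to the remaining conditions in (\ref{ext}) and (\ref{tra}). So the vectors $\ell$ of the lemma are multipliers. Taking $v=0$, we see that every optimal triple with endpoints in the interior of $D$ has a multiplier.

The next proposition is a form of Goh's condition \cite{G}; compare \cite[Chapter 20]{ASa}. We give a proof because the control is only measurable and the multiplier need not be unique.

\begin{pro}\label{goh}
Let $m\geq2$. Let $(T,y,u)$ be an optimal triple with endpoints in the interior of $D$, all of whose multipliers are normal. Let $I\subset[0,T]$ be an interval, and suppose that $u(t)\in\operatorname{int}F$ on a subset of $I$ of positive measure. Then, for every $K\geq1$, there is a normalized multiplier for which $h_{12}(\lambda(\cdot))$ has at least $K$ zeros in $I$.
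\end{pro}

\textbf{Proof.}
The set $\Lambda$ of normalized multipliers is nonempty, closed and convex. It is bounded, since otherwise a limit of vectors $\ell/|\ell|$ would be a multiplier with $\ell_0=0$. For $\ell\in\Lambda$, write $G_\ell(t)=h_{12}(\lambda(t))$.

{\it Step 1. The second variation.}
Choose $\delta>0$ and a set $A\subset I$ of positive measure such that $F$ contains the disc of radius $\delta$ about $u(t)$ for all $t\in A$. Let $v\in L^\infty(0,T;\R^2)$ vanish outside $A$, and let $y^\epsilon$ be the trajectory from $y(0)$ with control $u+\epsilon v$. Put $X=\partial_\epsilon y^\epsilon$ and $Y=\nabla_\epsilon\partial_\epsilon y^\epsilon$ at $\epsilon=0$. Both vanish at $t=0$, and
\begin{align*}
\nabla_{\dot y}X&=\nabla_Xf+\sum_{i=1}^2v_if_i,\\
\nabla_{\dot y}Y&=\nabla_Yf+2\sum_{i=1}^2v_i\nabla_Xf_i+\nabla^2f(X,X)+R(f,X)X,
\end{align*}
as in \cite[Proposition 3.1]{D}. Suppose that $X(T)=0$. Then $D\Phi\,v=0$ and $\ell^\top D^2\Phi(v,v)=p(T)(Y(T))$. By Lemma \ref{abs} and the adjoint equation, some $\ell\in\Lambda$ satisfies
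\begin{equation}\label{so}
\int_0^Tp\Big(2\sum_{i=1}^2v_i\nabla_Xf_i+\nabla^2f(X,X)+R(f,X)X\Big)dt\leq0.
\end{equation}

{\it Step 2. Small loops.}
Let $\tau_1<\dots<\tau_K$ be density points of $A$, and let $c\in\R^K$. For each $a=1,\dots,K$, choose a smooth map $w^a:\R\to\R^2$, supported in $[0,1]$, with $\int w^a_1\,dw^a_2=c_a$. For small $r>0$ put
$$v(t)=\mathbf 1_A(t)\sum_a\dot w^a\Big(\frac{t-\tau_a}r\Big),\qquad V(t)=\int_0^tv.$$
By the density property, $V(t)=r\sum_aw^a((t-\tau_a)/r)+o(r)$ uniformly in $t$. Hence $\int_0^T|V|=o(r)$. An integration by parts in the variation of constants formula gives $X=\sum_iV_if_i+O(\int_0^T|V|)$. Thus, uniformly in $t$,
\begin{equation}\label{X}
X(t)=r\sum_{a,i}w_i^a\Big(\frac{t-\tau_a}r\Big)f_i(y(t))+o(r).
\end{equation}
In particular, $X(T)=o(r)$. The linear map $v\mapsto X(T)$ on $L^\infty(A;\R^2)$ has finite-dimensional range, so it has a bounded right inverse on that range. We can therefore change $v$ on $A$ by $o(r)$ in the $L^\infty$ norm so that $X(T)=0$. This preserves (\ref{X}).

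Now $\int|X|^2=o(r^2)$ and $\int|v|=O(r)$. Hence, uniformly for $\ell\in\Lambda$, the left side of (\ref{so}) equals
$$2r^2\sum_a\sum_{i,l=1}^2p(\nabla_{f_l}f_i)(\tau_a)\int w_l^a\,dw_i^a+o(r^2)=2r^2\sum_ac_aG_\ell(\tau_a)+o(r^2).$$
Letting $r\to0$, we obtain $\min_{\ell\in\Lambda}\sum_ac_aG_\ell(\tau_a)\leq0$ for every $c\in\R^K$. So the compact convex set $\{(G_\ell(\tau_1),\dots,G_\ell(\tau_K)):\ell\in\Lambda\}$ cannot be strictly separated from the origin, and hence contains it. $\Box$

\medskip
We next vary the data.

\begin{pro}\label{stab}
Assume $(C1)$--$(C3)$, and let $\mathbf d_\nu\to\bar{\mathbf d}$ in the $C^2$ topology. For large $\nu$, the problem with data $\mathbf d_\nu$ has an optimal triple, every optimal triple has its endpoints in the interior of $D$, and all its multipliers are normal. For any choice of optimal triples and normalized multipliers, $T_\nu\to\bar T$ and $\lambda_\nu(T_\nu\,\cdot)\to\bar\lambda(\bar T\,\cdot)$ uniformly on $[0,1]$.
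\end{pro}

\textbf{Proof.}
Let $\bar e$ describe the reference triple. Put $\Psi=(\hat\phi_1,\dots,\hat\phi_j,\hat\psi)$ and $P=[0,\infty)^j\times\{0\}\subset\R^{j+k}$. The convex set
$$\Psi(\bar e)+D\Psi(\bar e)(\mathcal E-\bar e)+P$$
contains $0$ in its interior. Otherwise a supporting hyperplane at $0$ would give a multiplier with $\ell_0=0$. Choose a simplex around $0$ in this set, and preimages of its vertices. We obtain a closed ball $B$ centred at $0$ and affine maps $e:B\to\mathcal E$ and $s:B\to P$ such that
$$\Psi(\bar e)+D\Psi(\bar e)(e(z)-\bar e)+s(z)=z,\qquad z\in B.$$
As $\epsilon\to0^+$, it follows that, uniformly on $B$,
$$\Psi\big(\bar e+\epsilon(e(z)-\bar e)\big)+\big[\epsilon s(z)-(1-\epsilon)\Psi(\bar e)\big]=\epsilon z+o(\epsilon).$$
The term in square brackets lies in $P$. Fix a small $\epsilon$, and replace the first $\Psi$ by the corresponding map for $\mathbf d_\nu$. For large $\nu$, the left side has a zero in $B$, by Brouwer's theorem. This zero gives an admissible triple for $\mathbf d_\nu$. Since $\epsilon$ is arbitrarily small, the upper limit of the optimal values is at most the reference value.

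By $(C2)$ and Gronwall's inequality, for large $\nu$ all admissible trajectories stay in one compact set. The dynamics are affine in $u$, and $U$ is compact and convex. So, after rescaling time to $[0,1]$, every sequence of admissible triples has a subsequence along which the times converge, the controls converge weakly$^*$ and the trajectories converge uniformly, with an admissible limit. For fixed $\nu$, this gives an optimal triple. As $\nu\to\infty$, it shows that every limit of optimal triples is optimal for $\bar{\mathbf d}$, and so equals $(\bar T,\bar y,\bar u)$. In particular, the endpoints are interior to $D$ for large $\nu$.

Let $\ell_\nu$ be multipliers of unit length, converging along a subsequence. The adjoint equation is also affine in $u$, so the extremals converge uniformly. The sign and complementarity conditions, the conditions (\ref{tra}) and the integrated maximum condition pass to the limit. By $(C3)$, the limit of $\ell_\nu$ is $\bar\ell/|\bar\ell|$. The remaining assertions follow. $\Box$

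\section{Proofs of the main results}

Section \ref{s41} studies two perturbed systems of differential equations, which the switching functions will satisfy. Theorem \ref{main} and Corollary \ref{top} are proved in Section \ref{s42}, and Theorem \ref{single} in Section \ref{s43}.

\subsection{A differential inequality}\label{s41}

We use homogeneous Lyapunov functions, as in the theory of finite-time stability \cite{BB}, together with the following comparison.

\begin{lem}\label{cmp}
Let $d\geq2$, $a,\kappa>0$ and $\beta\geq0$ satisfy $a\kappa^{1-1/d}\geq\beta+d\kappa$. Let $E$ be absolutely continuous on $[0,r]$, with
$$\dot E\geq a|E|^{1-1/d}-\beta t^{d-1}\quad\text{a.e.}$$
If $E(t_0)>\kappa t_0^d$ for some $t_0\in[0,r]$, then $E(t)>\kappa t^d$ on $[t_0,r]$.
\end{lem}

\textbf{Proof.}
Where $E>\kappa t^d$, we have $\dot E\geq d\kappa t^{d-1}$. So $E-\kappa t^d$ is nondecreasing as long as it is positive. $\Box$

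\begin{lem}\label{pin}
Let $F\subset\R^2$ be a compact convex set containing the closed disc of radius $\rho_0>0$ about $0$. Let $Q$ be a symmetric positive definite $2\times2$ matrix. There is $\eta>0$, depending only on $F$, $\rho_0$ and $Q$, with the following property. Let $t_1<t_*<t_2$, let $\xi,\zeta:[t_1,t_2]\to\R^2$ be Lipschitz, and let $u:[t_1,t_2]\to F$ be measurable. Suppose that, almost everywhere,
\begin{equation}\label{p1}
\xi\cdot u=\max_{w\in F}\xi\cdot w,\qquad|\dot\xi-\zeta|\leq\eta|t-t_*|,\qquad|\dot\zeta-Qu|\leq\eta,
\end{equation}
and that
\begin{equation}\label{p2}
|\xi(t_i)|\,|\zeta(t_i)|\leq\eta|t_i-t_*|^3,\qquad i=1,2.
\end{equation}
Then $\xi(t_*)=\zeta(t_*)=0$ and, for all $t$ near $t_*$,
\begin{equation}\label{p3}
\Big|\int_{t_*}^tu\Big|\leq\frac{\rho_0}6|t-t_*|.
\end{equation}
\end{lem}

\textbf{Proof.}
We may take $t_*=0$. The positive constants $a,c,C,L$ below depend only on $F$, $\rho_0$ and $Q$. Put $E=\xi\cdot Q^{-1}\zeta$. Then
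$$\dot E=\zeta\cdot Q^{-1}\zeta+\xi\cdot u+(\dot\xi-\zeta)\cdot Q^{-1}\zeta+\xi\cdot Q^{-1}(\dot\zeta-Qu).$$
Since $\xi\cdot u\geq\rho_0|\xi|$, for small $\eta$ we obtain
\begin{equation}\label{p4}
\dot E\geq c\,(|\zeta|^2+|\xi|)-C\eta^2t^2.
\end{equation}
Also $|E|\leq C(|\zeta|^2+|\xi|)^{3/2}$. Hence $\dot E\geq a|E|^{2/3}-C\eta^2t^2$, and $t\mapsto-E(-t)$ satisfies the same inequality.

Put $\kappa=\|Q^{-1}\|\eta$. For small $\eta$, we have $a\kappa^{2/3}\geq C\eta^2+3\kappa$. By (\ref{p2}), $|E(t_i)|\leq\kappa|t_i|^3$. Lemma \ref{cmp} with $d=3$ therefore gives
$$E(t)\leq\kappa t^3,\qquad-E(-t)\leq\kappa t^3\qquad\text{for }0\leq t\leq\min\{|t_1|,t_2\}.$$
Integrating (\ref{p4}), we find
\begin{equation}\label{p5}
\int_{-t}^t(|\zeta|^2+|\xi|)\leq C\eta t^3.
\end{equation}
By continuity, $\xi(0)=\zeta(0)=0$.

For $\eta\leq1$, the function $\zeta$ has a Lipschitz constant $L$ by (\ref{p1}), so $|\zeta(t)|\leq L|t|$. Between $0$ and $t$ there is thus an interval of length $|\zeta(t)|/(2L)$ on which $|\zeta|\geq|\zeta(t)|/2$. By (\ref{p5}), $|\zeta(t)|\leq C\eta^{1/3}|t|$. Finally, $|Q\int_0^tu|\leq|\zeta(t)|+\eta|t|$, which gives (\ref{p3}) for small $\eta$. $\Box$

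\medskip
The second system is a perturbation of the extremal equations of Fuller's problem. For $z=(z_0,z_1,z_2,z_3)$, it reads
\begin{equation}\label{ful}
\dot z=(z_1,z_2,z_3,-u)+\omega(t),\qquad|\omega_i(t)|\leq\beta t^{3-i},\qquad|u|\leq1,\quad uz_0=|z_0|.
\end{equation}

\begin{lem}\label{out}
There are $\beta,\kappa>0$ and a continuous function $E:\R^4\to\R$, positive at some points arbitrarily close to $0$, such that every solution of (\ref{ful}) on an interval $[0,r]$ has the following properties.
\begin{description}
\item[(i)] If $E(z(0))>0$, then $E(z(t))\geq\kappa t^5$ on $[0,r]$.
\item[(ii)] If $z(0)=0$ and $E(z(t))\geq\kappa t^5$ on $[0,r]$, then $z_0$ takes both positive and negative values on every interval $(0,\delta)$.
\end{description}
\end{lem}

\textbf{Proof.}
Give $z_i$ the weight $4-i$. Then $\rho=(z_0^6+z_1^8+z_2^{12}+z_3^{24})^{1/24}$ is homogeneous of degree one. For a small $\sigma>0$, put
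$$E=z_1z_2-z_0z_3+\sigma z_2z_3^3+\sigma z_0z_1\rho^{-2},\qquad E(0)=0.$$
This function is even, homogeneous of degree five and of class $C^1$, with $|E|\leq C\rho^5$ and $|\partial_iE|\leq C\rho^{i+1}$. Moreover, $E(0,s^3,s^2,0)=s^5$.

Denote by a prime the derivative in the direction $(z_1,z_2,z_3,-u)$, where $|u|\leq1$ and $uz_0=|z_0|$. For $z\neq0$,
\begin{align*}
(z_1z_2-z_0z_3)'&=z_2^2+|z_0|,\\
(z_2z_3^3)'&=z_3^4-3uz_2z_3^2\geq\tfrac12z_3^4-\tfrac92z_2^2,\\
(z_0z_1\rho^{-2})'&\geq z_1^2\rho^{-2}-C|z_0|.
\end{align*}
The last inequality holds because $(z_1\rho^{-2})'$ has degree zero and so is bounded. For small $\sigma$, it follows that $E'\geq c\rho^4$ with $c>0$. Along (\ref{ful}), the term $\omega$ contributes at most $C\beta\sum_i\rho^{i+1}t^{3-i}\leq4C\beta(\rho^4+t^4)$. So, for small $\beta$,
$$\frac d{dt}E(z)\geq a|E(z)|^{4/5}-C\beta t^4,$$
with $a,C>0$ independent of $\beta$. Fix $\kappa>0$ with $a\kappa^{4/5}\geq6\kappa$. Lemma \ref{cmp} gives (i) whenever $C\beta\leq\kappa$.

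Suppose that (ii) fails along a sequence $\beta_\nu\to0$. Changing the signs of $z$ and $u$ if necessary, we have solutions with $z_0\geq0$ on intervals $[0,\delta_\nu]$. The substitution $z_i(t)\mapsto\delta_\nu^{i-4}z_i(\delta_\nu t)$ preserves the hypotheses, so we may take $\delta_\nu=1$. Along a subsequence, the solutions converge uniformly and the controls converge weakly$^*$. The limit solves (\ref{ful}) with $\omega=0$, and satisfies $z(0)=0$, $z_0\geq0$ and $E(z(t))\geq\kappa t^5$. In particular, $z(t)\neq0$ for $t>0$.

The function $z_0$ is $C^3$, with successive derivatives $z_1,z_2,z_3$. By Rolle's theorem, its zeros in $(0,1]$ are isolated. Hence $u=1$ almost everywhere, and $z_0=-t^4/24$. This contradicts $z_0\geq0$. $\Box$

\subsection{Proof of Theorem \ref{main}}\label{s42}

Let $F$ contain the closed disc of radius $\rho_0$ about $0$, and put $\rho_1=\max_F|u|$. Let $\eta$ be given by Lemma \ref{pin} for the matrix $Q$ of $(C4)$. For arbitrary data, define on $T^*M$
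$$\xi=(h_1,h_2),\qquad\zeta=(h_{01},h_{02}),\qquad G=h_{12},$$
and on $T^*M\times F$
$$S_i=h_{00i}+\sum_{l=1}^2u_lh_{l0i}-(Qu)_i\quad(i=1,2),\qquad G'=h_{012}+u_1h_{112}+u_2h_{212}.$$
These functions depend continuously on the data in the $C^2$ topology. By (\ref{der}), along an extremal whose control lies in $F$,
\begin{equation}\label{sw}
\dot\xi=\zeta+G\,(-u_2,u_1),\qquad\dot\zeta=Qu+S,\qquad\dot G=G'.
\end{equation}

{\it Step 1. The reference arc.}
By $(C4)$(a) and the continuity of $\bar u$ at $\tau$, we have $\bar u(t)\in\operatorname{int}F$ for almost every $t$ near $\tau$. The maximum condition gives $\xi=0$ along $\bar\lambda$ near $\tau$. Since $G=0$ there, (\ref{sw}) gives $\zeta=0$, and then $Q\bar u+S=0$. Letting $t\to\tau$ shows that $h_{00i}(\bar\lambda(\tau))=0$. Hence $S(\bar\lambda(\tau),u)=0$ for all $u\in F$.

By $(C4)$(b), there is a chart near $\bar y(\tau)$ in which $f_1=\partial_1$, $f_2=\partial_2$ and $dx_3(f_0)\neq0$. Over this chart, $G=G'=0$ for the reference data. As $Q\neq0$, we have $\bar p(\tau)\neq0$. Choose a vector field $Z$, constant in the chart, with $\bar p(\tau)(Z)\neq0$.

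Choose a compact neighbourhood $\mathcal O$ of $\bar\lambda(\tau)$, lying over the chart, on which $p(Z)\neq0$ and for which the reference data satisfy
\begin{equation}\label{o1}
|S|<\eta\ \text{ and }\ \rho_1|G'|<\eta\ \text{ on }\mathcal O\times F,\qquad(h_1,\dots,h_m)(\mathcal O)\subset\Omega.
\end{equation}
Then choose $r>0$ such that $I=[\tau-2r,\tau+2r]\subset(0,\bar T)$, $\bar\lambda(I)\subset\operatorname{int}\mathcal O$, and $\xi=\zeta=0$ along $\bar\lambda$ on $I$.

{\it Step 2. The perturbation.}
The function $x_3(\bar y(t))$ is strictly monotone on $I$. Choose $s_0<\dots<s_N$ in $(\tau-r,\tau+r)$. Let $\gamma$ be a polynomial of degree $N$ with one root strictly between each two consecutive values $x_3(\bar y(s_i))$. Its roots are then simple. Let $\chi$ be a smooth compactly supported field with
\begin{equation}\label{chi}
\chi=x_1\gamma(x_3)Z
\end{equation}
near the projection of $\mathcal O$. Put $\Gamma(\lambda)=\gamma(x_3)\,p(Z)$. The numbers $\Gamma(\bar\lambda(s_i))$ alternate in sign, and their absolute values exceed some $c_0>0$.

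By Proposition \ref{stab}, $\bar{\mathbf d}$ has an open neighbourhood $\mathcal N$ on which the following statements hold. The conditions (\ref{o1}) are satisfied. Optimal triples exist, have their endpoints in the interior of $D$, satisfy $I\subset(0,T)$, and have only normal multipliers. For each of them, the extremal of every normalized multiplier satisfies
\begin{gather}
\lambda(I)\subset\mathcal O,\qquad|\xi|\,|\zeta|\leq\eta r^3\ \text{ at }t=\tau\pm2r,\label{o2}\\
\Gamma(\lambda(s_0)),\dots,\Gamma(\lambda(s_N))\text{ alternate in sign},\qquad|\Gamma(\lambda(s_i))|>c_0.\label{o3}
\end{gather}
Choose $\epsilon_0$ such that $\mathbf d^\epsilon\in\mathcal N$ for $|\epsilon|<\epsilon_0$, and fix such an $\epsilon\neq0$.

For the data $\mathbf d^\epsilon$, we have $G=\epsilon\Gamma$ near $\mathcal O$. At a zero of $G$ in $\mathcal O$, both $\gamma(x_3)$ and $\chi$ vanish. At such a point, for every $u\in F$,
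$$G'=\epsilon\gamma'(x_3)\,p(Z)\,dx_3(f_0)\neq0.$$
Let $\mathcal V$ be the set of data in $\mathcal N$ for which
\begin{equation}\label{o4}
|G-\epsilon\Gamma|<|\epsilon|c_0\ \text{ on }\mathcal O,\qquad|G|+|G'|>0\ \text{ on }\mathcal O\times F.
\end{equation}
This set is open and contains $\mathbf d^\epsilon$. Fix data in $\mathcal V$ and an optimal triple $(T,y,u)$. By (\ref{o1}) and (\ref{o2}), $u(t)\in F$ almost everywhere on $I$, so (\ref{sw}) holds on $I$.

{\it Step 3. The control lies on the boundary.}
By (\ref{o4}) and compactness, there is $\mu>0$ such that $G'\neq0$ at all points of $\mathcal O\times F$ where $|G|\leq\mu$. Consider the extremal of a normalized multiplier, and let $t_*\in I$ be a zero of $G(\lambda(\cdot))$. By (\ref{o1}), $|G|\leq\mu$ on the interval
$$I_*=\{t\in I:|t-t_*|\leq\mu\rho_1/\eta\}.$$
The continuous function $(t,w)\mapsto G'(\lambda(t),w)$ has no zero on the connected set $I_*\times F$. Therefore $G(\lambda(\cdot))$ is strictly monotone on $I_*$.

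Thus the zeros of $G(\lambda(\cdot))$ in $I$ are more than $\mu\rho_1/\eta$ apart, and their number is bounded independently of the multiplier. By Proposition \ref{goh}, the set $\{t\in I:u(t)\in\operatorname{int}F\}$ has measure zero. This proves (i). In particular,
\begin{equation}\label{big}
|u(t)|\geq\rho_0\quad\text{for a.e. }t\in I.
\end{equation}

{\it Step 4. The control chatters.}
Fix a normalized multiplier. By (\ref{o3}) and (\ref{o4}), $G(\lambda(\cdot))$ has at least $N$ zeros in $(\tau-r,\tau+r)$. Let $t_*$ be one of them. By (\ref{sw}) and (\ref{o1}), $\rho_1|G(\lambda(t))|\leq\eta|t-t_*|$ on $I$, and (\ref{p1}) follows. Both ends of $I$ are at distance at least $r$ from $t_*$, so (\ref{o2}) gives (\ref{p2}). Lemma \ref{pin} now yields (\ref{five}) at $t_*$, together with (\ref{p3}).

By (\ref{p3}), for small $\delta>0$ the mean of $u$ over $[t_*+\delta,t_*+2\delta]$ has norm at most $\rho_0/2$. This mean lies in the convex hull of the essential range of $u$ on that interval. By (\ref{big}), the essential range has diameter at least $\rho_0/2$. The same argument applies to $[t_*-2\delta,t_*-\delta]$. So $t_*$ is a chattering time, and (ii) is proved. $\Box$

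\medskip
\textbf{Proof of Corollary \ref{top}.}
An invertible affine change of the control acts as a homeomorphism on the tuples $(f_0,\dots,f_m)$. We may therefore assume that $F=U\cap\R^2$ is a two-dimensional face of $U$, with $0\in\operatorname{int}F$. There is a linear form $\theta(u)=\sum_{i\geq3}\theta_iu_i$ which is nonnegative on $U$ and whose zero set in $U$ is $F$. If $U=F$, we take $\theta=0$. On $\R^n$, consider
\begin{equation}\label{mod}
\begin{aligned}
&\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=1-x_1^2-x_2^2-\theta(u),\\
&\dot x_l=x_1x_3^{\,l-4}\qquad(4\leq l\leq n),
\end{aligned}
\end{equation}
with $y_1=-y_0=(0,0,1,0,\dots,0)$. Let $D$ be the product of the closed unit balls about $y_0$ and $y_1$ and the interval $[1,3]$. Put $j=0$, $\phi_0=T$ and $\psi=(x(0)-y_0,\,x(T)-y_1)$. The system is triangular, so $(C2)$ holds.

Since $\dot x_3\leq1$, every admissible triple has $T\geq2$, with equality only for $u=0$. Along this trajectory $x_3=t-1$, and $p_3,\dots,p_n$ are constant. The maximum condition gives $p_1=p_2=0$. Then $0=\dot p_1=-\sum_{l\geq4}p_l(t-1)^{l-4}$, so $p_l=0$ for $l\geq4$. The conditions (\ref{tra}) give $p_3=-\ell_0$ and determine $\ell_\psi$. Thus $(C3)$ holds, with $\bar p=dx_3$.

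Take $\tau=1$. Then $(h_1,\dots,h_m)(\bar\lambda(\tau))$ is the form $-\theta$. Condition $(C4)$(a) is immediate if $U=F$. For a polytope, it holds because $\theta$ is positive at the finitely many vertices outside $F$. Condition (b) is clear, and $Q$ is twice the identity.

Identify $\R^n$ with a chart of $M$, and cut off the fields outside a neighbourhood of the compact set in $(C2)$. For fields and endpoints close to these, no trajectory joins $y_0$ to $y_1$ in time at most $1$. Hence $(TOP)$ and $(OCP)$ have the same optimal triples whenever the latter has one. The data of $(OCP)$ depend continuously on those of $(TOP)$, so Theorem \ref{main}, with $\epsilon$ small, gives the required open set. $\Box$

\medskip
Example \ref{ex} is (\ref{mod}) with $n=3$ and $m=2$, perturbed by (\ref{chi}) with $\gamma(x_3)=x_3$ and $Z=\partial_3$. The proof of Theorem \ref{main} did not use the compact support of $\chi$, so it applies to this field.

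\subsection{Proof of Theorem \ref{single}}\label{s43}

{\it Step 1. A degenerate covector that persists.}
Let $\beta,\kappa,E$ be given by Lemma \ref{out}, and put $b=\min\{\beta/3,1/2\}$. Near the origin of a chart of $M$, consider the model pair
\begin{equation}\label{m1}
f_1=\partial_1,\qquad f_0=x_1\partial_2+\Big(1-\frac12x_2^2-\frac b4x_1^2x_3^2-\frac12x_1^2x_4\Big)\partial_3-\frac16x_1^3\,\partial_4,
\end{equation}
extended to $M$ by a cutoff. Its brackets are
\begin{align*}
f_{01}&=-\partial_2+x_1\big(\tfrac b2x_3^2+x_4\big)\partial_3+\tfrac12x_1^2\partial_4,&
f_{101}&=\big(\tfrac b2x_3^2+x_4\big)\partial_3+x_1\partial_4,\\
f_{001}&=(bx_1x_3-x_2)\partial_3+O(|x|^4),&
f_{0101}&=bx_3\partial_3+O(|x|^3),\\
f_{0001}&=-(1-b)x_1\partial_3+O(|x|^3),&
f_{1101}&=\partial_4.
\end{align*}
Consequently the map
$$\Theta=(h_1,h_{01},h_{001},h_{0001},h_{101},h_{0101},h_{1101}):T^*M\to\R^7$$
vanishes at $\lambda^\circ=(0,dx_3)$. The differentials of its components at $\lambda^\circ$ are
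$$dp_1,\quad-dp_2,\quad-dx_2,\quad-(1-b)\,dx_1,\quad dx_4,\quad b\,dx_3,\quad dp_4.$$
They are linearly independent. At $\lambda^\circ$ we also have
\begin{equation}\label{m2}
h_{10001}=b-1,\qquad h_{00101}=b,\qquad h_{00001}=h_{10101}=h_{01101}=h_{11101}=0.
\end{equation}

Let $\eta\in(0,b)$ be a small number, to be fixed in Step 3. Consider any pair in a sufficiently small $C^\infty$ neighbourhood of (\ref{m1}), depending on $\eta$. By the inverse function theorem, its map $\Theta$ has a zero $\lambda_*=(y_0,p_*)$ close to $\lambda^\circ$, and is a submersion there. Near $\lambda_*$, the equalities (\ref{m2}) hold with errors at most $\eta$.

{\it Step 2. A chattering extremal from $\lambda_*$.}
Put $z=(h_1,h_{01},h_{001},h_{0001})$. Since $\Theta$ is a submersion, there are points $\lambda_\nu\to\lambda_*$ at which $E(z)>0$ and $h_{101}=h_{0101}=h_{1101}=0$.

The extremals are the solutions of an upper semicontinuous differential inclusion with compact convex values. Hence there are extremals starting at the points $\lambda_\nu$ on a common short interval $[0,r]$, and a subsequence converges uniformly to an extremal $\bar\lambda$ starting at $\lambda_*$; see \cite[Chapter 2]{AC}.

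Along each of these extremals, including $\bar\lambda$, integration of (\ref{der}) and (\ref{m2}) gives
\begin{equation}\label{m3}
|h_{0101}-bt|\leq2\eta t,\qquad|h_{1101}|\leq2\eta t,\qquad\big|h_{101}-\tfrac b2t^2\big|\leq2\eta t^2.
\end{equation}
The Jacobi identity gives $h_{1001}=h_{0101}$. So, by (\ref{der}),
$$\dot z=(z_1,z_2,z_3,-u)+\big(0,\ uh_{101},\ uh_{0101},\ h_{00001}+u(h_{10001}+1)\big).$$
Since $\eta<b$ and $3b\leq\beta$, this is a system of the form (\ref{ful}). Lemma \ref{out}(i) gives $E(z(t))\geq\kappa t^5$ along the approximating extremals, and hence along $\bar\lambda$. By Lemma \ref{out}(ii), $h_1(\bar\lambda(t))$ takes both signs on every interval $(0,\delta)$. The control $\bar u$ of $\bar\lambda$ equals the sign of this continuous function wherever it is nonzero. So $\bar u$ has the switching property in the theorem.

It remains to prove that, for small $r$, $\bar u$ is the only time-optimal control between the endpoints of its trajectory.

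{\it Step 3. The second variation.}
We first adapt the coordinates. Using the flow of $f_1$ from the hyperplane $x_1=x_1(y_0)$, arrange that $f_1=\partial_1$ and that this hyperplane is $\{x_1=0\}$. On the hyperplane, the projection of $\partial_1f_0$ along $\partial_1$ is close to $\partial_2$. Straighten it in the same way, by a change of $x_2,\dots,x_n$ that does not depend on $x_1$, and put the origin at $y_0$. Then
\begin{equation}\label{m4}
f_1=\partial_1,\qquad\partial_1f_0\in\partial_2+\R\,\partial_1\quad\text{on }\{x_1=0\}.
\end{equation}
This change of coordinates depends continuously on the pair and on $y_0$. For the model and $y_0=0$, it is the identity. So, in the new coordinates, $f_0$ is still $C^\infty$-close to (\ref{m1}) on a fixed ball, and $p_*$ is close to $dx_3$. Since $h_1=h_{01}=0$ at $\lambda_*$, the first two components of $p_*$ vanish.

Put $A_{il}(x,p)=-p\cdot\partial_i\partial_lf_0(x)$. Then $A_{11}=h_{101}$ and $\partial_1A_{11}=h_{1101}$. By (\ref{m4}),
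\begin{equation}\label{m5}
A_{1l}(0,p_*)=0,\qquad l\geq2.
\end{equation}
For the model, $A_{12}\equiv0$, $\partial_1^2A_{11}\equiv0$ and $A_{22}=p_3$. Shrinking the neighbourhood of the model, we may therefore assume that, near $(0,p_*)$,
\begin{equation}\label{m6}
|D_{x,p}A_{12}|\leq\eta,\qquad|\partial_2A_{11}|=|\partial_1A_{12}|\leq\eta,\qquad|\partial_1^2A_{11}|\leq\eta,\qquad A_{22}\geq\tfrac12.
\end{equation}

Write $\bar\lambda=(\bar x,p)$. Let $x(\cdot)$ be any trajectory from the origin, with control $u$, on a subinterval of $[0,r]$. Put $X=x-\bar x=(X_1,X_2,\hat X)$, where $\hat X\in\R^{n-2}$. Below, the positive constants $c$ and $C$ depend only on $b$ and $n$, and $r$ is reduced as necessary.

The control enters only the first equation, so $|X_1|\leq Ct$ and $|X_2|\leq Ct^2$. By (\ref{m4}), the last $n-2$ components of $\partial_1f_0$ are $O(|x_1|)$. Gronwall's inequality gives
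\begin{equation}\label{m7}
|\hat X(t)|\leq C\int_0^t\big(s|X_1|+|X_2|\big)\,ds\leq Ct^3.
\end{equation}
Evaluate $A$ at $(\bar x(t)+\vartheta X(t),p(t))$, where $0\leq\vartheta\leq1$. Expand $A_{11}$ about $(\bar x(t),p(t))$, first in $x_1$, then in $x_2$, and then in the other variables. By (\ref{m3}), (\ref{m6}) and (\ref{m7}),
$$A_{11}\geq\big(\tfrac b2-2\eta\big)t^2-2\eta t|X_1|-\eta X_1^2-\eta|X_2|-C|\hat X|\geq\big(\tfrac b2-C\eta-Ct\big)t^2.$$
By (\ref{m5}) and (\ref{m6}), $|A_{12}|\leq C\eta t$, and $|A_{1l}|\leq Ct$ for $l\geq3$. Also $A_{22}\geq\frac12$, and all entries of $A$ are bounded. We now fix $\eta$ small, depending only on $b$ and $n$. For small $r$, Young's inequality gives
\begin{equation}\label{m8}
A(X,X)\geq c\,(t^2X_1^2+X_2^2)-C|\hat X|^2.
\end{equation}

{\it Step 4. Optimality.}
The adjoint equation and Taylor's formula give
$$\frac d{dt}(p\cdot X)=p_1(u-\bar u)-\int_0^1(1-\vartheta)A(X,X)\,d\vartheta.$$
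The first term on the right is nonpositive, by the maximum condition. Put
$$J(t)=\int_0^t(s^2X_1^2+X_2^2)\,ds.$$
By (\ref{m7}) and the Cauchy--Schwarz inequality, $\int_0^t|\hat X|^2\leq Ct^2J(t)$. So, for small $r$, (\ref{m8}) yields
\begin{equation}\label{m9}
p(t)\cdot\big(x(t)-\bar x(t)\big)\leq-\frac c4\,J(t).
\end{equation}
Since $p$ is close to $dx_3$ and $f_0(\bar x)$ is close to $\partial_3$, we may also assume that $p(t)\cdot\dot{\bar x}(s)\geq\frac12$ for all $t$ and almost all $s$ in $[0,r]$. None of the restrictions on $r$ depends on the competitor $x(\cdot)$.

Put $y_1=\bar x(r)$, and suppose that $x(T)=y_1$ for some $T\leq r$. By (\ref{m9}),
$$\frac{r-T}2\leq p(T)\cdot\big(\bar x(r)-\bar x(T)\big)\leq-\frac c4\,J(T).$$
Hence $T=r$ and $J(r)=0$. Then $X_1=X_2=0$, and $\hat X=0$ by (\ref{m7}). Since $f_1=\partial_1$, it follows that $u=\bar u$ almost everywhere. Thus $\bar u$ is the only time-optimal control from $y_0$ to $y_1$. $\Box$

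\begin{thebibliography}{99}

\bibitem{Ag} A. A. Agrachev, \emph{Some open problems}, in: Geometric Control Theory and Sub-Riemannian Geometry, Springer INdAM Ser. 5, Springer, 2014, 1--13.

\bibitem{AB} A. A. Agrachev and C. Biolo, \emph{Switching in time-optimal problem: the 3D case with 2D control}, J. Dyn. Control Syst. 23 (2017), 577--595.

\bibitem{AM} A. A. Agrachev and M. Motta, \emph{Second order optimality conditions for piecewise regular extremals in optimal control}, arXiv:2607.10434.

\bibitem{ASa} A. A. Agrachev and Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{ASi} A. A. Agrachev and M. Sigalotti, \emph{On the local structure of optimal trajectories in $\R^3$}, SIAM J. Control Optim. 42 (2003), 513--531.

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem{BB} S. P. Bhat and D. S. Bernstein, \emph{Geometric homogeneity with applications to finite-time stability}, Math. Control Signals Systems 17 (2005), 101--127.

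\bibitem{BCS} F. Boarotto, Y. Chitour and M. Sigalotti, \emph{Fuller singularities for generic control-affine systems with an even number of controls}, SIAM J. Control Optim. 58 (2020), 1207--1228.

\bibitem{BS} F. Boarotto and M. Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire 36 (2019), 327--346.

\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat, \emph{Singular trajectories of control-affine systems}, SIAM J. Control Optim. 47 (2008), 1078--1095.

\bibitem{CM} S. V. Chukanov and A. A. Milyutin, \emph{Qualitative study of singularities for extremals of quadratic optimal control problem}, Russian J. Math. Phys. 2 (1994), 31--48.

\bibitem{D} L. Deng, \emph{Second order necessary conditions for optimal control problems with endpoints-constraints and convex control-constraints}, arXiv:2011.02618.

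\bibitem{F} A. T. Fuller, \emph{Study of an optimum non-linear control system}, J. Electronics Control 15 (1963), 63--71.

\bibitem{GB} E. G. Gilbert and D. S. Bernstein, \emph{Second-order necessary conditions in optimal control: accessory-problem results without normality conditions}, J. Optim. Theory Appl. 41 (1983), 75--106.

\bibitem{G} B. S. Goh, \emph{Necessary conditions for singular extremals involving multiple control variables}, SIAM J. Control 4 (1966), 716--731.

\bibitem{K} I. A. K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in: Nonlinear Controllability and Optimal Control, Dekker, 1990, 313--350.

\bibitem{S} H. J. Sussmann, \emph{A weak regularity theorem for real analytic optimal control problems}, Rev. Mat. Iberoamericana 2 (1986), 307--317.

\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\bibitem{ZLH} M. I. Zelikin, L. V. Lokutsievskii and R. Hildebrand, \emph{Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side}, J. Math. Sci. 221 (2017), 1--136.

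\end{thebibliography}

\end{document}
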